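# Shadow Estimation by Freely Switched Hankel Modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal Clifford measurement on $n$ qubits is assembled from $2n-1$ fixed circuit modules, but it uses only $2^n$ of their on/off patterns, and its worst-case sample cost is exponential. We ask what happens when every module is switched by its own fair coin. The worst-case variance of the standard estimator becomes $\Theta(n)$ for fidelities and $2^{\Theta(n/\log n)}$ for observables of unit Hilbert–Schmidt norm. Nevertheless, the sample complexity is bounded independently of $n$. At accuracy $\epsilon$ and for $n\ge\epsilon^{-2/3}$, it is $\Theta(\epsilon^{-2}\log(1/\epsilon))$ for fidelities, and $\epsilon^{-8/3}$ up to a polylogarithmic factor for Hilbert–Schmidt observables. The lower bounds hold for every post-processing. They come from the factorization of binary polynomials, while the upper bounds come from dimension-free tail estimates for the outcome distribution.

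## I. Introduction

Shadow estimation predicts many properties of a quantum state from one set of randomized measurements [1]. With random Clifford circuits, $O(\epsilon^{-2})$ copies determine any observable of bounded Hilbert–Schmidt norm to accuracy $\epsilon$, whatever the number of qubits. Much subsequent work asks how far the circuits can be simplified.

Zhang, Liu and Zhou [2] introduced the minimal Clifford measurement (MCM), which uses $2^n+1$ mutually unbiased bases (MUB); see also [3]. They found that its non-computational bases are described by Hankel matrices. Each circuit is therefore a selection from the same $2n-1$ modules of depth one. The price is a worst-case variance of order $2^n$. Their improvements for off-diagonal observables and biased sampling give bounds in terms of the coherence or the magic of the observable.

Constant variance can be restored by leaving this family of circuits. One can randomize all $\mathrm{CZ}$ and $\mathrm S$ gates individually [4,5]. Yang and Zhu [6] instead append a random CNOT tree to the MUB circuit, and they also compile every Hankel circuit to depth $O(\log n)$. For a fixed unbiased reconstruction, constant variance requires $\Omega(4^n)$ bases [7].

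The modules of MCM already admit $4^n/2$ patterns, exactly the order of this lower bound. This suggests a question that we have not found in the literature: **how well does one estimate if the same modules are switched independently?** We answer it in this work.

| Observables | Worst-case standard variance | Optimal sample complexity, $n\ge\epsilon^{-2/3}$ |
|---|---|---|
| Pure-state fidelities | $\Theta(n)$ | $\Theta(\epsilon^{-2}\log(1/\epsilon))$ |
| Hilbert–Schmidt norm at most 1 | $2^{\Theta(n/\log n)}$ | $\epsilon^{-8/3}$, up to a factor $O(\log^8(1/\epsilon))$ |

The upper bounds in the last column hold for all $n$. Thus the exponential cost of MCM disappears with no new module, no knowledge of the target during measurement, and no restriction on coherence or magic. The measurement is nonetheless strictly weaker than the Clifford measurement in its dependence on $\epsilon$.

We first relate the measurement to polynomial multiplication (Secs. II and III). We then analyse its tails and variance (Sec. IV) and its sample complexity (Sec. V). The analysis draws on discrete restriction theory for the parabola [8–12]. The main new analytic ingredient is a tail bound for operators of high rank whose loss depends only on the rank.

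## II. Preliminaries for Hankel circuits

Label the qubits $0,\dots,n-1$. For $0\le k\le 2n-2$, the module $M_k$ of [2] applies $\mathrm{CZ}$ to all pairs $i<j$ with $i+j=k$. If $k$ is even, it also applies $\mathrm S$ to qubit $k/2$. A pattern $\beta\in\{0,1\}^{2n-1}$ defines
$$U_\beta=\mathrm H^{\otimes n}\prod_k M_k^{\beta_k},\qquad D_\beta=(\beta_{i+j})_{i,j}.$$

Let $\Omega_n$ be the set of pairs $\omega=(\beta,b)$, where $b\in\{0,1\}^n$ is the outcome. The symbols $\mathbb E$ and $\Pr$ without a state subscript refer to the *uniform* distribution on $\Omega_n$. We have $\langle b|U_\beta|x\rangle=2^{-n/2}\chi_x(\omega)$, where
$$\chi_x(\omega)=\mathrm i^{\,x^{T}D_\beta x}(-1)^{b\cdot x}$$
and the quadratic form is evaluated over the integers.

Identify $x$ with $\sum_i x_it^i$ in the space $\mathcal P_n$ of binary polynomials of degree less than $n$. Regard $\beta$ as the linear functional $\beta(t^k)=\beta_k$. Since $x^TD_\beta y=\beta(xy)$ modulo 2,
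$$\chi_{x+y}=\chi_x\chi_y(-1)^{\beta(xy)}.\tag{1}$$
The functions $e_{a,w}=\chi_a(-1)^{\beta(w)}$, with $a\in\mathcal P_n$ and $w\in\mathcal P_{2n-1}$, form an orthonormal basis on $\Omega_n$. Equation (1) gives
$$\bar\chi_x\chi_{x+a}=e_{a,ax},\qquad \bar\chi_x\chi_{x+a}\chi_{x+c}=e_{x+a+c,\,ac}.\tag{2}$$
In particular, the functions $\bar\chi_x\chi_y$ with $x\ne y$ are orthonormal and have mean zero.

For a matrix $X$, let $X^\circ$ be its off-diagonal part and $\|X\|_p$ its Schatten norm. Put
$$F_X=\sum_{x\ne y}X_{yx}\bar\chi_x\chi_y,\qquad\text{so that}\qquad \mathbb E[\bar F_XF_Y]=\operatorname{tr}(X^{\circ\dagger}Y^\circ).\tag{3}$$
Throughout, $\lesssim$ hides an absolute constant, $C$ denotes an absolute constant that may vary, and logarithms are binary.

## III. The free-module measurement

**Definition 1.** One round of the *free-module measurement* uses two copies of $\rho$. The first is measured after $U_\beta$, with $\beta$ uniform. The second is measured directly in the computational basis.

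The first copy yields $\omega$ with density $p_\rho=1+F_\rho$. We write $\mathbb E_\rho$ and $\Pr_\rho$ for this distribution. By (3), $\mathbb Ep_\rho^2\le2$ and $\mathbb E_\rho F_O=\operatorname{tr}(O^\circ\rho)$. We call $F_O$ the *standard estimator*. As in [2,5], the second copy estimates the diagonal part of $O$ with variance at most $\|O\|_\infty^2$, so only $O^\circ$ needs attention.

Not every function on $\Omega_n$ has the form $F_X$: by (2), $e_{a,w}$ can occur only if $a$ divides $w$. Our hard instances arise because a large register can remove this constraint for a small one.

On $\Omega_m$, let $\pi$ be the density of $|+\rangle^{\otimes m}$, and let $\pi'$ be $\pi$ with the bit $b_0$ flipped. By (2),
$$\pi=\sum_{a\in\ker D_\beta}\chi_a.\tag{4}$$
At $\beta=0$ this equals $2^m\mathbf 1[b=0]$.

**Lemma 1.** Let $G$ be a nonzero polynomial with $\deg G+2m-2<n$. There is a map $\omega\mapsto\omega'$ from $\Omega_n$ to $\Omega_m$ that preserves the uniform distribution and has the following properties.

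1. There are pure $n$-qubit states $\psi,\psi'$ with densities $\pi(\omega')$ and $\pi'(\omega')$.
2. Let $f$ be a real function on $\Omega_m$ in the span of the $e_{a,w}$ with $a\mid G$. Then $f(\omega')=F_\Delta(\omega)$ for a Hermitian off-diagonal $\Delta$ with
$$\|\Delta\|_2^2=\mathbb Ef^2,\qquad \sum_{x,y}|\Delta_{xy}|\le\sum_{\omega'\in\Omega_m}|f(\omega')|.$$

*Proof.* Set $\beta'(w)=\beta(G^2w)$. Both $z\mapsto\chi_{Gz}(\omega)$ and $z\mapsto\chi_z(\beta',0)$ satisfy (1) with $\beta'$. Their ratio is therefore a character $(-1)^{b'\cdot z}$, which defines $b'$. Thus $\chi_{Gz}(\omega)=\chi_z(\omega')$. Multiplication by $G$ and by $G^2$ is injective, so $\omega'$ is uniform.

Take $|\psi\rangle=2^{-m/2}\sum_z|Gz\rangle$ and $|\psi'\rangle=2^{-m/2}\sum_z(-1)^{z_0}|Gz\rangle$.

If $a\mid G$, then $x=Gw/a$ lies in $\mathcal P_n$, and $e_{a,w}(\omega')=\bar\chi_x\chi_{x+Ga}(\omega)$. Use the coefficients of $f$ as the corresponding entries of $\Delta$. There are at most $|\Omega_m|$ of them, each bounded by $\mathbb E|f|$. Since $f$ is real, (3) shows that $\Delta$ is Hermitian. ∎

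We also need a counterpart of Bourgain's logarithmic example [8]. Its proof is in Appendix A.

**Lemma 2.** On $\Omega_m$, the quantity $\Sigma_m=\mathbb E[(\pi-\pi')^2(\pi+\pi')]$ is at least $2(m+1)$.

## IV. Performance analysis: tails and variance

**Theorem 1.** For all $n$ and all $s,\alpha>0$:

(a) Every state $\rho$ satisfies $\Pr[p_\rho>s]\lesssim s^{-3}$.

(b) Every $X$ of rank $r\ge1$ with $\|X\|_\infty\le1$ satisfies
$$\Pr[|F_X|>\alpha r]\lesssim \frac{\log^6(2r)}{r\,\alpha^{5/2}}.$$

The proof is in Appendix B. Part (a) is a characteristic-two analogue of the weak $L^6$ estimate of Deng, Fan, Guo, Guo and Luo [9]; see also [10,11]. We follow their strategy for it.

The closest result to part (b) that we know is the estimate of Hadama and Rout for renormalized densities on the circle [12]. It loses an arbitrarily small power of the number of frequencies, which here is $2^n$. Such a loss would destroy the dimension-free bounds of Sec. V.

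**Theorem 2.** As $n\to\infty$, the maximum of $\operatorname{Var}_\rho F_O$ over all states $\rho$ is

(a) $\Theta(n)$ when $O$ ranges over pure states;

(b) $2^{\Theta(n/\log n)}$ when $O$ ranges over observables with $\|O\|_2\le1$.

*Proof.* (a) Since $p_\rho\le2^n$, Theorem 1(a) gives $\mathbb Ep_\rho^3\lesssim n$. Hölder's inequality then gives $\mathbb E[p_O^2p_\rho]\lesssim n$.

Conversely, let both $O$ and $\rho$ be $|+\rangle^{\otimes n}$. We have $(\pi-\pi')^2(\pi+\pi')\le\pi^3+\pi'^3$, so Lemma 2 gives $\mathbb E\pi^3\ge n+1$. The variance is $\mathbb E\pi^3-(\mathbb E\pi^2)^2\ge n-3$.

(b) The upper bound is the divisor argument of [8] and [12, Lemma 3.3]. By linearity it suffices to bound the second moment in a pure state $\phi$. This moment is $\mathbb E|F_Ou|^2$, where $u=\sum_z\phi_z\chi_z$.

Expand $F_Ou$ by (2). The terms with $c=0$ contribute $\|O^\circ\phi\|^2\le1$. For $w\ne0$, each $e_{y,w}$ receives at most one term per divisor $a$ of $w$. By Cauchy–Schwarz,
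$$\mathbb E_\rho F_O^2\le1+\max_{0\ne w\in\mathcal P_{2n-1}}\#\{a:a\mid w\}.\tag{5}$$
There are $O(\sqrt n)$ irreducibles of degree at most $\frac12\log n$, and they contribute at most $(2n)^{O(\sqrt n)}$ to the divisor count. The remaining irreducible factors of $w$ number $O(n/\log n)$, counted with multiplicity. This proves the upper bound.

For the lower bound, let $G$ be a product of $s\gtrsim n/\log n$ distinct irreducibles of degree $\lceil\log n\rceil$, with $3\deg G<n$. Apply Lemma 1 with $m=\deg G+1$ and
$$f=\mathbf 1[\beta=0]\sum_{a\mid G}\chi_a.$$
Then $\mathbb Ef^2=2^s\Pr[\beta=0]$, whereas $\mathbb E[f^2\pi]=4^s\Pr[\beta=0]$. Hence $O=\Delta/\|\Delta\|_2$ has variance at least $2^s-1$ in the state $\psi$. ∎

## V. Optimal sample complexity

Let $N_{\rm fid}(n,\epsilon)$ be the least number of rounds such that, for each pure state $O$, some function of the data estimates $\operatorname{tr}(O\rho)$ within $\epsilon$, with probability at least $2/3$, for all $\rho$. Define $N_{\rm HS}(n,\epsilon)$ in the same way for observables with $\|O\|_2\le1$.

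**Theorem 3.** Let $\epsilon$ be smaller than an absolute constant. For every $n$,
$$N_{\rm fid}\lesssim\epsilon^{-2}\log(1/\epsilon),\qquad N_{\rm HS}\lesssim\epsilon^{-8/3}\log^8(1/\epsilon).$$
For $n\ge\epsilon^{-2/3}$,
$$N_{\rm fid}\gtrsim\epsilon^{-2}\log(1/\epsilon),\qquad N_{\rm HS}\gtrsim\epsilon^{-8/3}.$$

The upper bounds use single-round estimators with bias $O(\epsilon)$ and controlled variance. By median of means [1], the same data therefore predict $M$ observables with confidence $1-\delta$ at an extra factor $O(\log(2M/\delta))$.

### A. Upper bound for fidelities

Theorem 1(a) implies $\Pr_\rho[A]\lesssim\Pr[A]^{2/3}$ for every event $A$. For a pure target $O$, a second use of the theorem gives $\Pr_\rho[p_O>s]\lesssim s^{-2}$. The clipped estimator
$$\min(p_O,1/\epsilon)-1$$
therefore has bias $O(\epsilon)$ and second moment $O(\log(1/\epsilon))$. This proves the bound on $N_{\rm fid}$.

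### B. Upper bound for Hilbert–Schmidt observables

Put $\ell=\log(1/\epsilon)$.

**Lemma 3.** There is $\mu\lesssim\epsilon^{-2/3}\ell^8$ with the following property. If $\Delta$ is a difference of two states and $\|\Delta^\circ\|_2\ge\epsilon$, then every state $\rho$ satisfies
$$\mathbb E\frac{F_\Delta^2}{1+p_\rho}\ge\frac{4\|\Delta^\circ\|_2^2}{\mu}.$$

*Proof.* Scale $\Delta^\circ$ down to a matrix $X$ with $\|X\|_2=\epsilon$. Then $\|X\|_1\le4$. The singular value decomposition gives $X=\int_0^\epsilon V_s\,ds$, where $V_s$ is a partial isometry of rank $r(s)\le\min(4/s,\epsilon^2/s^2)$.

For $q>1$, the quantity $\|f\|_{q,\infty}=\sup_s s\Pr[|f|>s]^{1/q}$ is equivalent to a norm. Applying Theorem 1(b) and splitting the integral at $s=\epsilon^2$, we get
$$\|F_X\|_{5/2,\infty}\lesssim\int_{r(s)\ge1} r(s)^{3/5}\log^{12/5}(2r(s))\,ds\lesssim\epsilon^{4/5}\ell^{12/5}.$$
Consequently $\mathbb E[F_X^2;\,|F_X|>a]\lesssim\epsilon^2\ell^6a^{-1/2}$. For $a=C\ell^{12}$, this expectation is at most $\epsilon^2/4$.

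By Theorem 1(a), $\mathbb E[F_X^2;\,|F_X|\le a,\ p_\rho>s]\lesssim a^2s^{-3}$. For $s=C\epsilon^{-2/3}\ell^8$, this expectation is also at most $\epsilon^2/4$.

At least half of $\mathbb EF_X^2=\epsilon^2$ thus lies on $\{p_\rho\le s\}$. Take $\mu=8(1+s)$ and undo the scaling. ∎

We turn this into an estimator by convex duality, in the manner of [13,14]. For a real function $f$ on $\Omega_n$, a state $\rho$ and a difference of states $\Delta$, set
$$\Phi(f;\rho,\Delta)=\operatorname{tr}(O^\circ\Delta)-\mathbb E[fF_\Delta]+\frac\epsilon\mu\,\mathbb E[f^2(1+p_\rho)].$$
Minimizing pointwise gives
$$\min_f\Phi\le\|\Delta^\circ\|_2-\frac\mu{4\epsilon}\,\mathbb E\frac{F_\Delta^2}{1+p_\rho}\le\epsilon.$$
The last step is trivial if $\|\Delta^\circ\|_2<\epsilon$, and follows from Lemma 3 otherwise.

The function $\Phi$ is convex and coercive in $f$, and affine in $(\rho,\Delta)$, which ranges over a compact convex set. By the minimax theorem, a single $f$ satisfies $\Phi\le\epsilon$ for all $(\rho,\Delta)$.

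Taking $\Delta=0$ gives $\mathbb E_\rho f^2\le\mu$. Taking $\Delta=\pm(\rho-\mathbb I/2^n)$ shows that $f-\mathbb Ef$ estimates $\operatorname{tr}(O^\circ\rho)$ with bias at most $\epsilon$. Hence $O(\mu/\epsilon^2)$ rounds suffice.

### C. Lower bounds for every post-processing

Take
$$G=\prod_{j=1}^{m-1}(t^{2^j}+t),$$
of degree $2^m-2$. An irreducible of degree $d$ divides $G$ exactly $\lfloor(m-1)/d\rfloor$ times, so every nonzero $a\in\mathcal P_m$ divides $G$. If $n\ge2^{m+1}$, Lemma 1 therefore applies to *every* real $f$ on $\Omega_m$ whose mean over $b$ vanishes for each $\beta$.

Suppose also that $\sum_{\omega'}|f(\omega')|\le2$. Choose a diagonal $\Lambda$ of trace 2 with $\Lambda_{xx}\ge\sum_y|\Delta_{xy}|$. Then $\Lambda\pm\Delta\ge0$, so
$$\rho_\pm=\tfrac14\big(|\psi\rangle\langle\psi|+|\psi'\rangle\langle\psi'|+\Lambda\pm\Delta\big)$$
are states. They have the same diagonal, so the second copy in a round cannot distinguish them. Their densities differ by $f/2$, and both are at least $(\pi+\pi')/4$. The chi-square divergence of one round is thus at most
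$$\mathcal D=\mathbb E\frac{f^2}{\pi+\pi'},$$
with $0/0=0$.

If $\operatorname{tr}[O(\rho_+-\rho_-)]\ge3\epsilon$, an $\epsilon$-accurate estimator distinguishes the two states. Relative entropy is additive and bounded by the chi-square divergence, so Pinsker's inequality shows that $\Omega(1/\mathcal D)$ rounds are needed.

*Hilbert–Schmidt observables.* Take $f=2^{-m}(\pi-\pi')\mathbf 1[\beta=0]$. It equals $1$ at one point, $-1$ at another, and zero elsewhere. Since $|\Omega_m|=2^{3m-1}$,
$$\|\Delta\|_2^2=4\cdot2^{-3m},\qquad\mathcal D=4\cdot2^{-4m}.$$
The observable $O=\Delta/\|\Delta\|_2$ separates $\rho_\pm$ by $2^{-3m/2}$. Choose the largest $m$ with $2^{-3m/2}\ge3\epsilon$. Then $2^{m+1}\le\epsilon^{-2/3}\le n$ and $1/\mathcal D\gtrsim\epsilon^{-8/3}$.

*Fidelities.* Choose the largest $m$ with $2^{3m}\le1/(3\epsilon)$. Take $O=|\psi\rangle\langle\psi|$ and
$$f=\theta(\pi^2-\pi'^2),\qquad\theta=12\epsilon/\Sigma_m\le3\epsilon.$$
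This function is odd in $b_0$. Since $\mathbb E\pi^2\le2$, it satisfies $\sum|f|\le2^{3m+1}\theta\le2$. The separation is $\frac12\mathbb E[\pi f]=\theta\Sigma_m/4=3\epsilon$, while $\mathcal D=\theta^2\Sigma_m=144\epsilon^2/\Sigma_m$. Lemma 2 gives $1/\mathcal D\gtrsim\epsilon^{-2}\log(1/\epsilon)$. This completes the proof of Theorem 3. ∎

For comparison, suppose $\beta$ is drawn uniformly from the $2^n$ MCM patterns. Two vectors of one non-computational basis then give identical statistics in all other bases. Fidelity estimation consequently needs $\Omega(2^n)$ rounds, under any post-processing.

## VI. Conclusion and Outlook

Switching the modules of MCM independently makes the sample complexity independent of the number of qubits, even though the standard variance remains superpolynomial. What limits the measurement is its dependence on the accuracy, with exponent $8/3$ in place of $2$. By [6], all its circuits can be run in depth $O(\log n)$ without ancillas under all-to-all connectivity.

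Three points remain open. First, we do not know whether the factor $\log^8(1/\epsilon)$ can be removed. Second, our Hilbert–Schmidt estimator comes from a convex program of exponential size, and we make no claim of computational efficiency for it. The fidelity estimator needs only the overlaps used in ordinary shadows. Third, we have not determined the optimal rate when $n\ll\epsilon^{-2/3}$.

## Appendix A: Proof of Lemma 2

Call a polynomial *odd* if its constant term is 1. By (4), $\pi-\pi'$ is twice the sum of $\chi_a$ over odd $a\in\ker D_\beta$, and $\pi+\pi'$ is twice the sum over the other kernel elements. On the kernel, $\chi_a\chi_{a'}=\chi_{a+a'}$. Averaging over $b$ gives
$$\Sigma_m=8\sum_{a,a'\ \rm odd}\Pr[a,a'\in\ker D_\beta].$$

Write $a=gu$ and $a'=gu'$, with $u,u'$ coprime and $j=\max(\deg u,\deg u')$. The event holds when $\beta$ vanishes on $g\mathcal P_{m+j}$, which has probability $2^{-m-j}$. Given $u,u'$, there are $2^{m-1-j}$ choices of $g$.

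Let $c_j$ count the coprime pairs of odd polynomials of degree at most $j$. Sorting all odd pairs by their greatest common divisor gives
$$4^j=c_j+\sum_{i=1}^j2^{i-1}c_{j-i}.$$
Hence $c_0=1$ and $c_j-c_{j-1}=4^j/2$. The term $j=0$ contributes at least 4 to $\Sigma_m$, and each $1\le j<m$ contributes at least 2. ∎

## Appendix B: Proof of Theorem 1

### 1. Tools and notation

For a random matrix $Y$, write $[Y]_p=(\mathbb E\|Y\|_p^p)^{1/p}$. We use three known facts.

**(T1)** For fixed $q>2$, scalar martingale differences satisfy $\|\sum_k d_k\|_{q,\infty}^2\le C_q\sum_k\|d_k\|_{q,\infty}^2$. This follows from Burkholder's square function inequality, interpolation, and the normability of $L^{q/2,\infty}$; compare [9, Lemma 2.1].

**(T2)** For a block-diagonal pinching $\mathcal E$, we have $\|\mathcal EX\|_{4/3}^2+\frac13\|X-\mathcal EX\|_{4/3}^2\le\|X\|_{4/3}^2$ [15].

**(T3)** For $p\ge2$, the following operations on random matrices have norm $O(p)$ with respect to $[\,\cdot\,]_p$ [16–18].

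- A martingale transform with scalar coefficients in $\{0,\pm1\}$.
- Applying to each column a conditional expectation chosen from one fixed filtration. This is the row form of the noncommutative Stein inequality.

A *node of level $k$* is a residue class modulo $t^k$ in $\mathcal P_n$. The two nodes of level 1 are *sides* 0 and 1. For $0\le k\le n$, let $\mathcal F_k$ be generated by the bits $b_j,\beta_j$ with $j\ge k$. Let $\mathbb E_k$ be the corresponding conditional expectation. Equation (2) gives the following facts.

**(F1)** If $x\equiv y\bmod t^k$, then $\bar\chi_x\chi_y$ is $\mathcal F_k$-measurable. Otherwise $\mathbb E_k[\bar\chi_x\chi_y]=0$.

**(F2)** If $x,y$ first differ at digit $j\ge1$, then $\bar\chi_x\chi_y$ is $(-1)^{b_j+x_0\beta_j}$ times an $\mathcal F_{j+1}$-measurable function.

**(F3)** If $x,x'$ lie on one side and $y,y'$ on the other, then $\mathbb E_k[\bar\chi_x\chi_{x'}\bar\chi_y\chi_{y'}]=0$ unless $x\equiv x'$ and $y\equiv y'\bmod t^k$.

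To see (F3), apply (F2) at the first digit $j<k$ where either pair differs. The product is $(-1)^{b_j}$, $(-1)^{b_j+\beta_j}$ or $(-1)^{\beta_j}$ times an $\mathcal F_{j+1}$-measurable function.

### 2. Reduction to two sides

Fix $q\in\{5/2,3\}$ and put $q'=q/(q-1)$. Let $\mathcal C(r)$ be the supremum of
$$\|F_X\|_{q,\infty}/(\operatorname{rank}X)^{1/q'}$$
over nonzero contractions of rank at most $r$ on at most $n$ qubits. It is finite.

Call $X$ *transversal* if $X_{yx}\ne0$ only when $x_0=0$ and $y_0=1$. Let $\mathcal B(r)$ be the same supremum restricted to transversal partial isometries. The next lemma is a matrix version of [9, Proposition 1.7].

**Lemma 4.** $\mathcal C(r)\lesssim\mathcal B(r)$.

*Proof.* Write $\mathcal B=\mathcal B(r)$. Let $X_k$ consist of the entries of $X$ whose indices first differ at digit $k$. By (F1), $F_{X_k}=(\mathbb E_k-\mathbb E_{k+1})F_X$.

Consider the half of $X_k$ with $x_k=0$ and $y_k=1$; the other half is handled by taking adjoints. It is a direct sum over the nodes $\sigma$ of level $k$, and each block has rank at most $r$. By singular value decomposition it equals $\int_0^\infty V_s\,ds$. Here $V=V_s$ is a direct sum of partial isometries $V_\sigma$ of ranks $r_\sigma\le r$, with total rank $R=R(s)$.

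Represent $\sigma$ by an element of $\mathcal P_k$. By (1), $\chi_{\sigma+t^kz}(\omega)=\chi_\sigma(\omega)\chi_z(\omega^\sigma)$, where $\omega^\sigma$ is uniform on $\Omega_{n-k}$ and is given by
$$\beta_j^\sigma=\beta_{2k+j},\qquad b_j^\sigma=b_{k+j}+\beta(\sigma t^{k+j}).$$
Thus $F_{V_\sigma}$ depends only on $\omega^\sigma$, is odd in $b_0^\sigma$, and satisfies $\|F_{V_\sigma}\|_{q,\infty}\le\mathcal Br_\sigma^{1/q'}$.

Suppose $\sigma,\sigma'$ first differ at digit $i<k$. Flip $\beta_{k+i}$, and adjust $b$ to keep $\omega^\sigma$ fixed. This changes only the bit $b_0^{\sigma'}$ of $\omega^{\sigma'}$. Therefore the functions
$$F_{V_\sigma}\mathbf 1[|F_{V_\sigma}|>\alpha r_\sigma]$$
are pairwise orthogonal. Their second moments are $O(\mathcal B^qr_\sigma\alpha^{2-q})$. The discarded parts sum to at most $\alpha R$ in modulus. Chebyshev's inequality gives
$$\Pr[|F_V|>2\alpha R]\lesssim\mathcal B^qR^{-1}\alpha^{-q},$$
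that is, $\|F_V\|_{q,\infty}\lesssim\mathcal BR^{1/q'}$.

Now $R(s)\le(\|X_k\|_p/s)^p$ for $p=4/3$ and $p=2$, and $4/3<q'<2$. Integration over $s$ yields
$$\|F_{X_k}\|_{q,\infty}\lesssim\mathcal B\,\|X_k\|_{4/3}^\theta\|X_k\|_2^{1-\theta},\qquad\frac1{q'}=\frac{3\theta}4+\frac{1-\theta}2.$$
Iterating (T2) gives $\sum_k\|X_k\|_{4/3}^2\le3\|X\|_{4/3}^2$. Also $\sum_k\|X_k\|_2^2\le\|X\|_2^2$. By (T1) and Hölder's inequality,
$$\|F_X\|_{q,\infty}\lesssim\mathcal B\,\|X\|_{4/3}^\theta\|X\|_2^{1-\theta}\le\mathcal B\,(\operatorname{rank}X)^{1/q'}.\qquad∎$$

### 3. Partition by mass

A transversal partial isometry of rank $r$ is described by vectors $a_x\in\mathbb C^r$ with $\sum a_xa_x^\dagger=\mathbb I_r$ on each side. For a set $A$, put $u_A=\sum_{x\in A}\chi_xa_x$. Then
$$F_X=\langle u^0,u^1\rangle,$$
where $u^i$ is the sum over side $i$. The *mass* of $A$ is $\sum_{x\in A}\|a_x\|^2$. We use a ring partition of the kind found in [19].

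**Lemma 5.** Let $0<\lambda\le1$. The two sides can be partitioned into at most $L=Cr/\lambda$ *pieces* of two types:

- marked points, whose level is defined to be $n$;
- rings $\tau\setminus\tau'$ of mass at most $2\lambda$, where $\tau'\subset\tau$ are nodes and the level of the ring is that of $\tau$.

Moreover, a node of level $k$ meets at most one piece of level at most $k$.

*Proof.* List a side lexicographically, so that nodes are intervals. Mark a point whenever the mass accumulated since the previous mark exceeds $\lambda$, and mark the last point. There are at most $r/\lambda+1$ marks, and an interval without marks has mass at most $\lambda$.

The nodes containing a mark form a tree. Split it into maximal non-branching paths $\tau\supset\dots\supset\tau'$, each ending at a branching node or a marked point. There are fewer than twice as many paths as marks. The nonempty rings $\tau\setminus\tau'$ and the marked points partition the side. Each ring is a union of at most two intervals without marks.

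The last claim is trivial for $k=n$. For $k<n$, suppose a node of level $k$ meets two rings of level at most $k$. It lies in both outer nodes, so these are nested, say $\tau_2\subsetneq\tau_1$. Then $\tau_2\subset\tau_1'$, and the node cannot meet the first ring. ∎

Let $Q^i=\sum_Iu_Iu_I^\dagger$, summed over the pieces of side $i$. Orthonormality of the $\bar\chi_x\chi_y$ gives
$$\mathbb E\|Q^i-\mathbb I_r\|_2^2=\sum_I\sum_{x\ne y\in I}\|a_x\|^2\|a_y\|^2\le2\lambda r.\tag{6}$$

### 4. Proof of part (a)

Take $r=1$ and $q=3$. For $1\le k\le n$, set
$$Q_k=\mathbb E_k(Q^0+Q^1)=\sum_{I,\nu}|u_{I\cap\nu}|^2,$$
where $\nu$ runs over the nodes of level $k$. Then $Q_n=2$, $Q_1=Q^0+Q^1$ and $Q_k\le2Q_{k+1}$.

Let $\kappa$ be the largest $k$ with $Q_k>3$. By Doob's inequality and (6), it exists with probability $O(\lambda)$. If it does not exist, Cauchy–Schwarz gives $|u^i|^2\le3L$ for both $i$.

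On the event $\{\kappa=k\}\in\mathcal F_k$, we have $Q_k\le6$. Write $u^i=f^i+v^i$, where $f^i$ collects the pieces of level greater than $k$. Each such piece lies in one node of level $k$, so $|f^i|^2\le LQ_k\le6L$. By (F3) and the last claim of Lemma 5,
$$\mathbb E_k|v^0v^1|^2\le Q_k^2\le36.$$
If $\min_i|u^i|^2>24L$, then $|v^0v^1|>6L$. Conditional Chebyshev and summation over $k$ give
$$\Pr[\min_i|u^i|^2>24L]\lesssim\lambda L^{-2}\lesssim L^{-3}.$$
As $\lambda$ is arbitrary, $\|\min_i|u^i|^2\|_{3,\infty}\lesssim1$.

By definition of $\mathcal C$, we also have $\|\max_i|u^i|^2\|_{3,\infty}\lesssim1+\mathcal C(1)$. For any $K\ge1$,
$$|u^0u^1|\le K\min_i|u^i|^2+K^{-1}\max_i|u^i|^2.$$
Lemma 4 now gives $\mathcal C(1)\lesssim K+K^{-1}\mathcal C(1)$. A large absolute $K$ yields $\mathcal C(1)\lesssim1$. This proves (a) for pure states, and convexity extends it to mixed states. ∎

### 5. Projections onto pieces

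In higher rank we replace the stopping time by a spectral cut of $Q^i$. The cut destroys the orthogonality in (F3), and the following projections restore it.

For a node $S$ of level $k$ and any $s\in S$, define
$$P_Sf=\chi_s\,\mathbb E_k(\bar\chi_sf).$$
By (F1), this is an orthogonal projection independent of $s$. Disjoint nodes have orthogonal ranges, and $P_S\chi_x=\mathbf 1[x\in S]\chi_x$.

Each piece is a disjoint union of nodes, which we call its *cells*. A marked point is its own cell. For a ring $I=\tau\setminus\tau'$, let $k<k'$ be the levels of $\tau,\tau'$, and fix $z\in\tau'$. Its cells $S_j$, for $k\le j<k'$, consist of the points that first differ from $z$ at digit $j$.

Given signs $\eta=(\eta_j)$, set $P_I^\eta=\sum_j\eta_jP_{S_j}$ for a ring, and $P_I^\eta=P_I$ for a marked point. For a random matrix with columns indexed by the pieces of one side, let $\mathbf P^\eta$ apply $P_I^\eta$ to column $I$. Write $\mathbf P$ when all signs are positive.

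**Lemma 6.** For $p\ge2$, we have $[\mathbf P^\eta Y]_p\lesssim p^2[Y]_p$.

*Proof.* On side $i$, put $\xi_j=(-1)^{b_j+i\beta_j}$ and $d_jf=\xi_j\mathbb E_{j+1}(\xi_jf)$. These are martingale differences for the filtration obtained by inserting $\sigma(\mathcal F_{j+1},\xi_j)$ between $\mathcal F_{j+1}$ and $\mathcal F_j$. Hence $T_\eta=\sum_{j=1}^{n-1}\eta_jd_j$ is a martingale transform, and it is the same for all columns.

By (F2), for a ring,
$$P_I^\eta f=\chi_z(\mathbb E_k-\mathbb E_{k'})T_\eta(\bar\chi_zf).$$
For a marked point $z$, the operator is $\chi_z\mathbb E_n(\bar\chi_zf)$. Multiplying columns by unimodular functions preserves singular values. Treat the two types of columns separately and apply (T3). ∎

### 6. Proof of part (b)

Take $q=5/2$ and a transversal partial isometry $X$ of rank $r$. By (3),
$$\Pr[|F_X|>\alpha r]\le\frac1{r\alpha^2}.\tag{7}$$
Let $\alpha,K\ge1$, and put
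$$\ell=\log(2r\alpha),\qquad\lambda=C_1K\ell^6/\alpha,$$
with $C_1$ a large absolute constant. We claim that
$$\Pr[|F_X|>\alpha r]\lesssim\frac{K\ell^6}{r\alpha^3}+\frac{\mathcal C(r)^q}{r(K\alpha)^q}.\tag{8}$$
If $\lambda>1$, this follows from (7). Otherwise apply Lemma 5.

List the pieces of both sides in order of non-increasing level. Let $v_I$ be the sum of $u_J$ over the pieces $J$ that come after $I$ and lie on the opposite side. Then $F_X$ is the sum of
$$A=\sum_{I\subset\text{side }0}\langle u_I,v_I\rangle$$
and the conjugate of the same expression for side 1. By symmetry it suffices to bound $\Pr[|A|>\alpha r/2]$.

Let $Y$ have the columns $u_I$ for $I$ on side 0, so that $YY^\dagger=Q^0$. Let $\Pi$ be the spectral projection of $Q^0$ onto $(2,\infty)$. Denote the columns of $\mathbf P((\mathbb I-\Pi)Y)$ by $g_I$. For each cell $S$ of $I$, put $h_S=P_S(\Pi u_I)$. Since $\mathbf PY=Y$,
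$$A=A_g+A_h,\qquad A_g=\sum_I\langle g_I,v_I\rangle,\qquad A_h=\sum_I\sum_{S\subset I}\langle h_S,v_I\rangle.$$

*The part above the cut.* For a cell $S$ of level $k$, the function $h_S$ is $\chi_s$ times an $\mathcal F_k$-measurable vector. The terms of $A_h$ for distinct cells are therefore orthogonal, by (F3) at the smaller of their two levels.

If $S\subset I$ has level $k$, all pieces in $v_I$ have level at most $k$. By Lemma 5, no two of them meet the same node of level $k$. Hence (F1) gives $\mathbb E_k[v_Iv_I^\dagger]\le\mathbb E_kQ^1$.

The matrix $h_Sh_S^\dagger$ is $\mathcal F_k$-measurable. With $Z=\sum_Sh_Sh_S^\dagger$, we obtain from (6)
$$\mathbb E|A_h|^2\le\mathbb E\operatorname{tr}(ZQ^1)\le\mathbb E\operatorname{tr}Z+[Z]_2\sqrt{2\lambda r}.$$
An eigenvalue $e>2$ satisfies $e\le2(e-1)^2$ and $e^2\le4(e-1)^2$. Bessel's inequality and (6) thus give
$$\mathbb E\operatorname{tr}Z\le\mathbb E\operatorname{tr}(\Pi Q^0)\lesssim\lambda r.$$
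Furthermore, $Z$ is the average over $\eta$ of $(\mathbf P^\eta\Pi Y)(\mathbf P^\eta\Pi Y)^\dagger$. By Lemma 6 with $p=4$,
$$[Z]_2\lesssim[\Pi Y]_4^2=[\Pi Q^0]_2\lesssim\sqrt{\lambda r}.$$
Therefore $\mathbb E|A_h|^2\lesssim\lambda r$, and
$$\Pr[|A_h|>\alpha r/4]\lesssim\frac\lambda{r\alpha^2}.\tag{9}$$

*The part below the cut.* Let $\Gamma$ be the operator norm of the matrix with columns $g_I$. The matrix $(\mathbb I-\Pi)Y$ has rank at most $r$ and norm at most $\sqrt2$. Lemma 6 therefore gives $(\mathbb E\Gamma^p)^{1/p}\lesssim p^2r^{1/p}$. Markov's inequality with $p=3\ell$ yields
$$\Pr[\Gamma>C\ell^2]\le r2^{-p}\le\frac1{r\alpha^3}.\tag{10}$$

We use the Rademacher–Menshov decomposition of the list of pieces into dyadic blocks. Each pair $I,J$, with $I$ before $J$, lies in a unique pair of sibling blocks $W,W^+$. There are $O(\log L)=O(\ell)$ block sizes.

For the blocks of size $2^j$, put $R_j=\sum_W\|u_W^1\|^2$, where $u_W^1$ is the sum over the side-1 pieces in $W$. We have $\|\sum_{I\in W}g_I\|\le\Gamma\sqrt{|W|}$. By Cauchy–Schwarz, this block size contributes at most $\Gamma\sqrt{LR_j}$ to $|A_g|$. If $R$ denotes the average of the $R_j$, then
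$$|A_g|\lesssim\ell\,\Gamma\sqrt{LR}.\tag{11}$$

Each $R_j$ is an average over signs of $\|\sum_W\pm u_W^1\|^2$. Each of these functions equals $r+F_{X'}$ for a projector $X'$ of rank $r$. Hence $\|R-r\|_{q,\infty}\lesssim\mathcal C(r)r^{1/q'}$, and
$$\Pr[R>2K\alpha r]\lesssim\frac{\mathcal C(r)^q}{r(K\alpha)^q}.\tag{12}$$
Outside the events in (10) and (12), inequality (11) gives
$$|A_g|\lesssim\ell^3r\sqrt{K\alpha/\lambda}=\alpha r/\sqrt{C_1}.$$
Thus $|A_g|\le\alpha r/4$ when $C_1$ is large enough. Together with (9), this proves (8).

Finally, $\ell^6\alpha^{-1/2}\lesssim\log^6(2r)$ for $\alpha\ge1$, and (7) covers $\alpha<1$. Taking the supremum over $\alpha$ and over ranks up to $r$, and using Lemma 4, we get
$$\mathcal C(r)^q\lesssim\mathcal B(r)^q\lesssim K\log^6(2r)+K^{-q}\mathcal C(r)^q.$$
A large absolute $K$ gives $\mathcal C(r)^{5/2}\lesssim\log^6(2r)$, uniformly in $n$. This is part (b). ∎
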